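\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bps}{\bm{\psi}}
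\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}

\title{\LARGE\bf Input Design for the Local Convergence Speed of Block Coordinate Descent in Additive Continuous-time System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One sweep of block coordinate descent identifies a multi-input single-output (MISO) system with uncorrelated inputs, but not an additive system whose subsystems share a single input. We ask which choice of that input makes the descent fastest, near the true parameters and in the large-sample limit. If all submodels have relative degree one, the answer does not depend on the system. Among all persistently exciting spectra, white noise minimizes the worst-case cost ratio of a sweep, the asymptotic rate for two submodels or for forward-backward sweeps, and the variance inflation relative to the MISO experiment. An explicit multisine with one sinusoid per pole does equally well. For forward sweeps over three or more submodels, white noise need not give the best asymptotic rate, but it is optimal up to a factor that depends only on the model orders. Higher relative degrees behave differently. A single input can decouple two submodels exactly if their relative degrees sum to at least four and their phases are sufficiently separated, whereas no input decouples three submodels of equal relative degree.
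\end{abstract}

\section{Introduction}
\label{sec:intro}
Continuous-time models are often written as sums of low-order transfer functions, each describing one physical mode. Such a sum can be fitted to data by block coordinate descent, which updates one term at a time. Refined instrumental variable methods of this kind were developed for multi-input single-output (MISO) systems in \cite{garnier}, and for additive single-input single-output (SISO) systems in \cite{parsimonious}. An estimator that updates all terms jointly is given in \cite{additive}.

Gonz\'alez, Classens, Rojas, Welsh and Oomen \cite{source} showed that the descent behaves differently in the two setups. With uncorrelated inputs, a single sweep over the submodels is generically consistent. With a common input, the error in each submodel biases the others, and sweeps must be repeated. Their bias equation depends on the input spectrum, which the user chooses. This raises a question: \emph{which single input brings the additive problem closest to the MISO problem, and how close can it get?} One might expect the best input to place its power where one subsystem dominates the others, since optimal inputs usually depend on the system \cite{goodwin}.

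To our knowledge this question has not been studied. Input design has been used to enlarge the region of attraction of prediction error methods \cite{eckhard}, to reduce variance in MISO models \cite{gevers}, and to reduce parameter coupling numerically \cite{shin}. The speed of linear backfitting is governed by the geometry of the subspaces being fitted \cite{buja,xu}. Angles between the state spaces of filters driven by the same \emph{white} noise are studied in \cite{decock,humpherys}. The closest comparison between different spectra comes from function theory, where the Carleson condition, which characterizes Riesz sequences of Szeg\H{o} kernels, is known to remain necessary in model spaces and de Branges--Rovnyak spaces \cite{hnp,fricain}. Those results concern basis properties of individual kernels. Here we need exact optima, for blocks of arbitrary order.

All our results concern the large-sample cost near the true parameters. The contributions are as follows.
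\begin{enumerate}[label=C\arabic*]
\item For submodels of relative degree one, we prove that white noise gives the best worst-case contraction per sweep and the least variance inflation, for every system. We determine all inputs with the least total inflation, and construct one with a single sinusoid per pole.
\item For the same submodels, we bound the asymptotic rate over all inputs in terms of the poles alone. White noise gives the best rate for two submodels. For more submodels it can be beaten, but only by a factor bounded in terms of the orders.
\item For general relative degrees, we give conditions under which one input can, or cannot, remove the coupling altogether. The former hold for the test system of \cite{source}.
\end{enumerate}

Section \ref{sec:setup} fixes the setup, and Section \ref{sec:bcd} defines the measures of speed. The main results are in Section \ref{sec:analysis}. Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusions} concludes.

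\textit{Notation}: Bold symbols denote vectors and matrices, $(\cdot)^{\mathsf H}$ is the conjugate transpose, $\succeq$ is the semidefinite order, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Polynomials have real coefficients, and poles are counted with multiplicity. The symbol $O(s^{-k})$ refers to $s\to\infty$.

\section{Additive SISO system setup}
\label{sec:setup}
A common input $u$ drives $K\ge2$ subsystems $G_i^*(s)=B_i(s)/A_i(s)$. The sum of their outputs is measured in stationary noise that is independent of $u$. We have $\deg A_i=n_i$, $A_i(0)=1$ and $\deg B_i\le m_i<n_i$. The submodel $G_i(s,\bth_i)$ has the same form, and $\bth_i\in\Omega_i$ holds its $n_i+m_i+1$ free coefficients. We call $r_i:=n_i-m_i$ its relative degree. Thus $r_i=1$ means that the submodel is a general strictly proper transfer function of order $n_i$. Let $n:=\sum_in_i$ and $A:=\prod_iA_i$. The vector $\bbe\in\mathbb R^d$ stacks the $\bth_i$, and $\bbe^*$ is its true value.

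The following two assumptions hold throughout.

\begin{assumption}[Stability and coprimeness]
\label{ass:system}
The $A_i$ are Hurwitz and pairwise coprime, and $B_i$ is coprime with $A_i$. Each $\Omega_i$ is a compact set of models with Hurwitz denominators of degree $n_i$, and has $\bth_i^*$ in its interior.
\end{assumption}

\begin{assumption}[Persistence of excitation]
\label{ass:input}
The input spectrum is an even nonnegative measure $\mu$ on $\mathbb R$ with $\int(1+\omega^2)^{-1}\dd\mu<\infty$, whose support has at least $2n$ points.
\end{assumption}

Spectra satisfying Assumption \ref{ass:input} are called \emph{admissible}. The order $2n$ is the one used in \cite{source}. White noise is $\dd\mu_0=\dd\omega/2\pi$, and a sinusoid of amplitude $a$ contributes mass $a^2/4$ at each of its two frequencies. Up to the noise variance, the large-sample output error cost is
\begin{equation}
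\label{cost}
V(\bbe)=\int\Big|\sum_{i=1}^K\big[G_i^*(\ii\omega)-G_i(\ii\omega,\bth_i)\big]\Big|^2\dd\mu(\omega).
\end{equation}
Zero-order hold inputs are treated in Remark \ref{rem:zoh}.

Let $\bps_i(s)$ be the gradient of $G_i(s,\bth_i)$ at $\bth_i^*$, and let $\bps$ stack the $\bps_i$. The differential of $G_i$ is $(A_i\,\delta B-B_i\,\delta A)/A_i^2$ with $\delta A(0)=0$, and it is injective by coprimeness. Counting dimensions, the entries of $\bps_i$ form a basis of
\begin{equation}
\label{space}
\mathcal H_i:=\{P/A_i^2:\ \deg P\le2n_i-r_i\}.
\end{equation}
The sum $\mathcal H:=\mathcal H_1+\dots+\mathcal H_K$ is direct, and its nonzero elements have fewer than $2n$ zeros. Hence the real symmetric matrix
\[
\bR=\bR(\mu):=\int\bps(\ii\omega)\bps(\ii\omega)^{\mathsf H}\dd\mu(\omega)
\]
is positive definite. We denote its blocks by $\bR_{ij}$, its block diagonal part by $\bD$, and its block lower triangular part, including the diagonal, by $\bM$. In the MISO experiment with $K$ uncorrelated inputs of spectrum $\mu$, the matrix $\bR$ is replaced by $\bD$.

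\section{Local behavior of the block coordinate descent approach}
\label{sec:bcd}
A \emph{sweep} $\bbe\mapsto\mathcal A(\bbe)$ minimizes $V$ over $\bth_1,\dots,\bth_K$ in turn, as in \cite[Algorithm 1]{source}. Let $\bT$ be its Jacobian at $\bbe^*$, which exists by Lemma \ref{lem:local} below, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\bT$. We measure speed by
\begin{gather*}
\kappa:=\limsup_{\bbe\to\bbe^*}\frac{V(\mathcal A(\bbe))}{V(\bbe)},\\
\rho:=\max_k|\lambda_k|,\qquad \tau:=\sum_{k=1}^d\frac1{1-\lambda_k}.
\end{gather*}
These are the worst-case cost ratio of one sweep, the worst-case asymptotic factor by which the parameter error shrinks per sweep \cite[Sec. 10.1]{ortega}, and the sum of the relaxation times of the iteration. Smaller values are better.

The coupling also has a statistical price. For white output noise of variance $\sigma^2$, the normalized asymptotic covariance of the estimate is $\sigma^2\bR^{-1}$ in the additive setup and $\sigma^2\bD^{-1}$ in the MISO setup \cite[Ch. 9]{ljung}. We therefore call the eigenvalues $\gamma_{i,1}\ge\gamma_{i,2}\ge\cdots$ of $[\bR^{-1}]_{ii}\bR_{ii}$ the \emph{variance inflation factors} of the $i$th submodel. None of these quantities changes if $\mu$ is scaled or if each submodel is reparametrized.

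The next lemma collects standard facts on Gauss--Seidel iterations. Its condition \eqref{lmi} is a form of the identity in \cite{xu}.

\begin{lemma}
\label{lem:local}
Near $\bbe^*$, the map $\mathcal A$ is single-valued and smooth, with $\mathcal A(\bbe^*)=\bbe^*$ and $\bT=\bI-\bM^{-1}\bR$. We have $\rho^2\le\kappa<1$, and for $c<1$ the inequality $\kappa\le c$ holds if and only if
\begin{equation}
\label{lmi}
\begin{bmatrix}\bR&\bM\\ \bM^\top&(1-c)^{-1}\bD\end{bmatrix}\succeq0.
\end{equation}
Moreover,
\begin{equation}
\label{tau}
2\tau=d+\tr(\bR^{-1}\bD)=d+\textstyle\sum_{i,j}\gamma_{i,j}.
\end{equation}
If $K=2$, then $\rho=\kappa=1-1/\gamma_{1,1}$.
\end{lemma}
\begin{proof}
The cost is smooth, vanishes at $\bbe^*$, and has Hessian $2\bR$ there. If the other blocks take their true values, $\bth_i^*$ is the only minimizer over $\Omega_i$, because the numerator of $G_i^*-G_i$ has degree less than $2n$. By compactness, all minimizers tend to $\bth_i^*$ as the other blocks tend to their true values. Since $\bR_{ii}\succ0$, the implicit function theorem makes the minimizer unique and smooth. Differentiating the $K$ optimality conditions gives $\bM\bT+\bR-\bM=0$.

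It follows that $\kappa$ is the least $c$ with $\bT^\top\bR\bT\preceq c\bR$, so $\rho^2\le\kappa$. From $\bM+\bM^\top=\bR+\bD$ we obtain
\[
\bR-\bT^\top\bR\bT=\bR\bM^{-\top}\bD\bM^{-1}\bR\succ0.
\]
Thus $\kappa<1$, and $\kappa\le c$ is equivalent to
\begin{equation}
\label{schur}
(1-c)\bM\bD^{-1}\bM^\top\preceq\bR,
\end{equation}
which is \eqref{lmi} by a Schur complement. Next, $2\tau=2\tr(\bR^{-1}\bM)=\tr(\bR^{-1}(\bM+\bM^\top))$, which gives \eqref{tau}.

For $K=2$, choose coordinates with $\bD=\bI$ and put $\bC=\bR_{21}$. Then $\bT$ is block triangular with diagonal blocks $0$ and $\bC\bC^\top$. For $0<c<1$, \eqref{schur} reduces to $\bC\bC^\top\preceq c\bI$. Finally, $[\bR^{-1}]_{11}=(\bI-\bC^\top\bC)^{-1}$. The three quantities in the last claim therefore equal $\|\bC\|^2$.
\end{proof}

\section{Input design analysis}
\label{sec:analysis}
The first four subsections assume that $r_i=1$ for all $i$, so that $d=2n$ and $\mathcal H=\{P/A^2:\deg P<2n\}$. They treat the contraction of one sweep, the variance, the asymptotic rate, and optimal multisines. The last subsection allows any relative degrees.

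\subsection{Contraction of one sweep}
Since $r_i=1$, we can write $\bps_i(s)=(s\bI-\bL_i)^{-1}\bb_i$, where $(\bL_i,\bb_i)$ is controllable and the eigenvalues of $\bL_i$ are the zeros of $A_i^2$. Let $\bL:=\diag(\bL_1,\dots,\bL_K)$, and let $\bb$ stack the $\bb_i$. The matrix $\bW:=\bR(\mu_0)$ satisfies
\begin{equation}
\label{lyap}
\bL\bW+\bW\bL^\top=-\bb\bb^\top.
\end{equation}
The representation \eqref{structure} below is due to Georgiou \cite{georgiou1,georgiou2}. We will use it in the reverse direction, to recover $\bW$ from $\bR$.

\begin{lemma}
\label{lem:structure}
Let $r_i=1$ for all $i$. For each admissible $\mu$ there is a real block diagonal matrix $\bF$, commuting with $\bL$, such that
\begin{equation}
\label{structure}
\bR=\bF\bW+\bW\bF^\top.
\end{equation}
The matrix $-\bF$ is Hurwitz, and $\bW=\mathcal L(\bR)$, where
\[
\mathcal L(\mathbf X):=\int_0^\infty e^{-\bF t}\,\mathbf X\,e^{-\bF^\top t}\dd t.
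\]
\end{lemma}
\begin{proof}
Put $\mathbf Z=\ii\omega\bI-\bL$. By \eqref{lyap}, $\bb\bb^\top=\mathbf Z\bW+\bW\mathbf Z^{\mathsf H}$, and so $\bps\bps^{\mathsf H}=\mathbf Z^{-1}\bW+\bW\mathbf Z^{-\mathsf H}$. Taking real parts and integrating gives \eqref{structure} with $\bF=-\int\bL(\omega^2\bI+\bL^2)^{-1}\dd\mu$. Since $\bR\succ0$ and $\bW\succ0$, the other claims follow from Lyapunov's theorem applied to \eqref{structure}.
\end{proof}

\begin{theorem}[White noise contracts fastest]
\label{thm:kappa}
Let $r_i=1$ for all $i$. Every admissible $\mu$ satisfies
\[
\kappa(\mu)\ge\kappa(\mu_0).
\]
If $K=2$, then also $\rho(\mu)\ge\rho(\mu_0)$. For any $K$, white noise minimizes the asymptotic factor of the forward-backward sweep, which has the update order $1,\dots,K,K,\dots,1$.
\end{theorem}
\begin{proof}
Since $\bF$ is block diagonal, $\mathcal L$ acts on each block of its argument separately. It therefore maps $\bD$ and $\bM$ to the corresponding parts $\bD_0$ and $\bM_0$ of $\bW$. Take \eqref{lmi} with $c=\kappa(\mu)$. Multiply it on the left by $\diag(e^{-\bF t},e^{-\bF t})$ and on the right by the transpose of this matrix, and integrate over $t\ge0$. This gives
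\[
\begin{bmatrix}\bW&\bM_0\\ \bM_0^\top&(1-c)^{-1}\bD_0\end{bmatrix}\succeq0,
\]
so $\kappa(\mu_0)\le c$. For $K=2$ we have $\rho=\kappa$. The backward sweep has Jacobian $\bI-\bM^{-\top}\bR=\bR^{-1}\bT^\top\bR$. Hence the forward-backward sweep has Jacobian $\bR^{-1}\bT^\top\bR\bT$, whose spectral radius is $\kappa$.
\end{proof}

A common prefilter on the input and output only changes $\mu$ in \eqref{cost}. By these measures, therefore, no prefilter does better than one that whitens the input.

\subsection{Variance inflation and the set of optimal inputs}
We use two classical inequalities between the eigenvalues $\xi_j$ and the singular values $\sigma_j$ of a matrix, both ordered by decreasing modulus \cite{horn1,horn2}. Weyl's inequality states that $\prod_{j\le k}|\xi_j|\le\prod_{j\le k}\sigma_j$ for each $k$. Schur's inequality states that $\sum_j|\xi_j|^2\le\sum_j\sigma_j^2$, with equality exactly for normal matrices. The reflection $\mathsf S$ in the next proof is the real form of the conjugation that makes truncated Toeplitz operators complex symmetric \cite{garcia,sarason}.

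\begin{theorem}[White noise inflates variance least]
\label{thm:variance}
Let $r_i=1$ for all $i$. Every admissible $\mu$ satisfies
\begin{equation}
\label{major}
\prod_{j=1}^k\gamma_{i,j}(\mu)\ge\prod_{j=1}^k\gamma_{i,j}(\mu_0)
\end{equation}
for all $i$ and all $k\le2n_i$. Moreover, $\tau(\mu)\ge\tau(\mu_0)$, with equality if and only if $\bR(\mu)$ is a multiple of $\bW$.
\end{theorem}
\begin{proof}
On $\mathcal H$ define $\langle f,g\rangle_\mu:=\int f(\ii\omega)g(-\ii\omega)\dd\mu$, and write $\langle f,g\rangle_0$ when $\mu=\mu_0$. Adjoints and singular values refer to the latter inner product. Define the positive operator $\mathsf R$ by $\langle\mathsf Rf,g\rangle_0=\langle f,g\rangle_\mu$. Its matrix in the basis $\bps$ is $\bW^{-1}\bR$. Let $\mathsf E_i$ be the projection onto $\mathcal H_i$ along the other $\mathcal H_j$, and let
\[
\mathsf S:\ P(s)/A(s)^2\longmapsto P(-s)/A(s)^2.
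\]
Then $\mathsf S^2$ is the identity, and $|\mathsf Sf|=|f|$ on the imaginary axis. Thus $\mathsf S$ preserves both inner products. Consequently it is orthogonal and self-adjoint, and it commutes with $\mathsf R$.

Let $f\in\mathcal H_i$ and $g\in\mathcal H_j$ with $i\ne j$. Then $A^2fg$ is a polynomial of degree at most $2n-2$. Hence
\[
(\mathsf Sf)(s)\,g(-s)=\frac{A(-s)^2f(-s)g(-s)}{A(s)^2}
\]
is analytic in the closed right half-plane and is $O(s^{-2})$. By Cauchy's theorem,
\begin{equation}
\label{biorth}
\langle\mathsf Sf,g\rangle_0=0.
\end{equation}
For arbitrary $f,g\in\mathcal H$ this yields $\langle\mathsf{SE}_if,g\rangle_0=\langle\mathsf{SE}_if,\mathsf E_ig\rangle_0$, so $\mathsf{SE}_i$ is self-adjoint. Now consider
\[
\mathsf X_i:=\mathsf R^{1/2}(\mathsf{SE}_i)\mathsf R^{-1/2}=\mathsf S\,\mathsf R^{1/2}\mathsf E_i\mathsf R^{-1/2}.
\]
By the second expression, its squared singular values are the eigenvalues of the quadratic form $\|\mathsf E_if\|_\mu^2$ relative to $\|f\|_\mu^2$. The nonzero ones are the $\gamma_{i,j}(\mu)$. By the first expression, the eigenvalues of $\mathsf X_i$ do not depend on $\mu$. For $\mu=\mu_0$ the operator is self-adjoint, so these eigenvalues are real and their nonzero squares are the $\gamma_{i,j}(\mu_0)$. Weyl's inequality gives \eqref{major}. Schur's inequality and \eqref{tau} give $\tau(\mu)\ge\tau(\mu_0)$.

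Equality clearly holds if $\bR$ is a multiple of $\bW$. Conversely, suppose that it holds. Each $\mathsf X_i$ is then normal with real eigenvalues, hence self-adjoint. So $\mathsf R$ commutes with $\mathsf{SE}_i$, and therefore with $\mathsf E_i$. This means that $\bW^{-1}\bR$ and its transpose are block diagonal. By \eqref{structure}, so is
\[
\bY:=\bR\bW^{-1}-\bF=\bW\bF^\top\bW^{-1}.
\]
Put $\bc:=\bW^{-1}\bb$. By \eqref{lyap}, $\bL+\bb\bc^\top=-\bW\bL^\top\bW^{-1}$. This matrix commutes with $\bY$ and has no stable eigenvalue. The latter fact shows that no block $\bc_i$ is zero, since otherwise the matrix would inherit the eigenvalues of $\bL_i$.

The off-diagonal blocks of the commutation relation read $\bY_i\bb_i\bc_j^\top=\bb_i\bc_j^\top\bY_j$. Hence there are scalars $y_i$ with $\bY_i\bb_i=y_i\bb_i$ and $\bc_j^\top\bY_j=y_i\bc_j^\top$ for all $j\ne i$. The diagonal blocks then read
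\[
\bY_i\bL_i-\bL_i\bY_i=(y_j-y_i)\bb_i\bc_i^\top,\qquad j\ne i.
\]
Multiplying by $\bL_i^k$ and taking traces gives $(y_j-y_i)\bc_i^\top\bL_i^k\bb_i=0$ for all $k\ge0$. By controllability, all the $y_i$ equal one number $y$. Then $\bY_i$ commutes with $\bL_i$, so $\bY_i\bL_i^k\bb_i=y\bL_i^k\bb_i$ for all $k$. Thus $\bY=y\bI$, $\bF=y\bI$ and $\bR=2y\bW$.
\end{proof}

\begin{remark}
Up to scale, white noise is the only spectrum that minimizes $\tau$ for all systems at once. Indeed, equality for every pair of first-order subsystems forces $\int a(a^2+\omega^2)^{-1}\dd\mu$ to be constant in $a>0$, and this Stieltjes transform determines an even measure.
\end{remark}

\begin{remark}[Sampled data]
\label{rem:zoh}
Let the input be held constant over periods of length $h$, and let all poles of the models in $\Omega_i$ have imaginary parts in $(-\pi/h,\pi/h)$. The cost is then $\int_{-\pi}^{\pi}|G_{\mathrm d}^*(e^{\ii\vartheta})-G_{\mathrm d}(e^{\ii\vartheta})|^2\dd\nu(\vartheta)$. Here $G_{\mathrm d}$ is the zero-order hold equivalent of the model, and $\nu$ is the spectrum of the input samples, assumed to have no line at $\pm\pi$. The map
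\[
G_i(s)\longmapsto\frac{\sqrt2}{1-s}\,G_{\mathrm d,i}\Big(\frac{1+s}{1-s}\Big)
\]
is a smooth change of parameters within the strictly proper models of order $n_i$, and it preserves Assumption \ref{ass:system}. With $\omega=\tan(\vartheta/2)$, the cost becomes \eqref{cost} with $\dd\mu=\frac12(1+\omega^2)\dd\nu$, and $\dd\nu=\dd\vartheta/2\pi$ corresponds to $\mu_0$. Theorems \ref{thm:kappa} and \ref{thm:variance} thus hold at the given sampling period, with a white input sequence as the optimum.
\end{remark}

\subsection{Asymptotic rate: a limit for all inputs}
For a pole $\alpha$ of $G_i^*$, define its separation from the other subsystems by
\[
\Delta_\alpha:=\prod_{\alpha'}\Big|\frac{\alpha-\alpha'}{\alpha+\overline{\alpha'}}\Big|<1,
\]
where $\alpha'$ runs over the poles of all $G_j^*$ with $j\ne i$.

\begin{corollary}
\label{cor:limit}
Let $r_i=1$ for all $i$. Every admissible $\mu$ satisfies
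\begin{equation}
\label{limit}
\frac1{1-\rho(\mu)}\ge\frac{\tau(\mu_0)}{2n}\ge\frac12+\frac1{2n}\sum_\alpha\Delta_\alpha^{-4},
\end{equation}
where the sum is over the $n$ poles of the system, and
\begin{equation}
\label{factor}
1-\rho(\mu)\le8nK^2\,(1-\rho(\mu_0)).
\end{equation}
\end{corollary}
\begin{proof}
The first inequality follows from $\tau(\mu_0)\le\tau(\mu)\le2n/(1-\rho(\mu))$. For the second, \eqref{tau} gives $\tau(\mu_0)=n+\frac12\sum_i\|\mathsf E_i\|_{\mathrm F}^2$. Multiplication by the all-pass function
\[
U_i(s):=\prod_{j\ne i}A_j(-s)^2/A_j(s)^2
\]
maps $\mathcal H_i$ isometrically onto $\mathsf S\mathcal H_i$. By \eqref{biorth} and a dimension count, $\mathsf S\mathcal H_i$ is the orthogonal complement of $\ker\mathsf E_i$. The nonzero singular values of $\mathsf E_i$ are therefore the singular values of
\begin{equation}
\label{mult}
\mathcal H_i\to\mathcal H_i,\qquad g\mapsto\mathsf E_i(U_ig).
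\end{equation}
This map takes the principal parts of $U_ig$ at the zeros of $A_i$, so it is triangular in the complex basis $(s-\alpha)^{-k}$. Each pole $\alpha$ of $G_i^*$ contributes the diagonal entry $U_i(\alpha)$ twice, and $|U_i(\alpha)|=\Delta_\alpha^{-2}$. Schur's inequality now gives \eqref{limit}.

All blocks of $\bD^{-1/2}\bM\bD^{-1/2}$ have norm at most one, so this matrix has norm at most $K$. By \eqref{schur} and \eqref{tau},
\[
\frac1{1-\kappa}=\|\bR^{-1/2}\bM\bD^{-1/2}\|^2\le K^2\tr(\bR^{-1}\bD)\le2K^2\tau.
\]
Hence $1-\rho\ge(1-\kappa)/2\ge1/(4K^2\tau)$. Apply this to $\mu_0$ and use the first inequality in \eqref{limit} to obtain \eqref{factor}.
\end{proof}

The factor in \eqref{factor} cannot be replaced by one when $K=3$, as the following example shows.

\begin{example}
\label{ex:three}
Let $A_i$ be proportional to $(s+\zeta)^2+\omega_i^2$, with $0<\omega_1<\omega_2<\omega_3$ and $r_i=1$. Put $q_i(\omega)=1/(\omega_i^2-\omega^2)$. These functions are linearly independent on any interval. So there is a bounded even function $w$, with compact support avoiding the points $\pm\omega_i$, such that $\int wq_i\,\dd\mu_0=1/\omega_i$ for each $i$. Take $\dd\mu_\epsilon=(1+\epsilon w)\dd\mu_0$ with $\epsilon\ge0$ small.

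As a basis of $\mathcal H_i$, use the Laplace transforms of $\sqrt\zeta e^{-\zeta t}$ times $\cos\omega_it$, $\sin\omega_it$, $\zeta t\cos\omega_it$ and $\zeta t\sin\omega_it$. As $\zeta\to0$, and for $i\ne j$,
\begin{gather*}
\bR_{ii}\to\frac18\begin{bmatrix}2&1\\1&1\end{bmatrix}\otimes\bI_2,\qquad
\frac{\bR_{ij}}\zeta\to\begin{bmatrix}1&0\\0&0\end{bmatrix}\otimes\bC_{ij},\\
\bC_{ij}=\frac1{\omega_i+\omega_j}\begin{bmatrix}-\epsilon&\frac{\omega_j}{\omega_j-\omega_i}\\[2pt] \frac{\omega_i}{\omega_i-\omega_j}&\epsilon\end{bmatrix}.
\end{gather*}
The terms without $\epsilon$ are elementary time-domain integrals. The diagonal entries of $\bC_{ij}$ are $\epsilon\int w\omega^2q_iq_j\dd\mu_0$ and $\epsilon\omega_i\omega_j\int wq_iq_j\dd\mu_0$. They are evaluated using $q_i-q_j=(\omega_j^2-\omega_i^2)q_iq_j$ and $\omega^2q_i=\omega_i^2q_i-1$.

Put $\bJ_{ij}=\bR_{ii}^{-1}\bR_{ij}$, so that $\bJ_{ij}/\zeta\to8\left[\begin{smallmatrix}1&0\\-1&0\end{smallmatrix}\right]\otimes\bC_{ij}$. The first block column of $\bT$ is zero, and its submatrix on the blocks $2$ and $3$ is
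\[
\begin{bmatrix}O(\zeta^2)&-\bJ_{23}+O(\zeta^2)\\ \bJ_{31}\bJ_{12}+O(\zeta^3)&O(\zeta^2)\end{bmatrix}.
\]
Rescaling the third block by $\sqrt\zeta$ makes both off-diagonal entries of order $\zeta^{3/2}$. It follows that $\rho(\mu_\epsilon)^2/(8\zeta)^3$ tends to the spectral radius of $\bC_{23}\bC_{31}\bC_{12}$.

At $\epsilon=0$ this $2\times2$ product has zero trace and positive determinant. For small $\epsilon$ its eigenvalues are thus nonreal, and its spectral radius is the square root of its determinant. Each $\det\bC_{ij}$ is positive and strictly decreasing in $\epsilon^2$. Therefore $\rho(\mu_\epsilon)<\rho(\mu_0)$ for any fixed small $\epsilon>0$ and all sufficiently small $\zeta$. \hfill$\triangle$
\end{example}

\subsection{An optimal input with excitation order $2n$}
The performance of white noise is attained by a bounded signal with the smallest support that Assumption \ref{ass:input} allows. Its spectrum is a Clark measure \cite{clark} of $A(-s)^2/A(s)^2$, and we include a short proof of the required quadrature formula.

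For a strictly proper stable rational function $f$, partial fractions give a strictly proper $g$ with the same denominator such that
\begin{equation}
\label{split}
f(s)f(-s)=g(s)+g(-s),\quad \|f\|_0^2=\lim_{s\to\infty}sg(s).
\end{equation}
Let $\phi(\omega)$ be the continuous argument of $A(\ii\omega)$ with $\phi(0)=0$. Since $A$ is Hurwitz, $\phi'>0$ and $\phi(\infty)=n\pi/2$.

\begin{theorem}[Optimal multisine]
\label{thm:multisine}
Let $r_i=1$ for all $i$, and define $\omega_k$ by $\phi(\omega_k)=(2k-1)\pi/4$ for $k=1,\dots,n$. For any phases $\varphi_k$, the input
\[
u(t)=\sum_{k=1}^n\frac{\cos(\omega_kt+\varphi_k)}{\sqrt{\phi'(\omega_k)}}
\]
gives $\bR=\bW$. It thus has the same $\kappa$, $\rho$, $\tau$ and $\gamma_{i,j}$ as white noise.
\end{theorem}
\begin{proof}
Let $\Theta(s)=A(-s)^2/A(s)^2$, so that $\Theta(\ii\omega)=e^{-4\ii\phi(\omega)}$. The $2n$ zeros of $1+\Theta$ are the points $\pm\ii\omega_k$, where $\Theta'=4\phi'(\omega_k)$. Take $f\in\mathcal H$ and $g$ as in \eqref{split}. The function $g/(1+\Theta)$ has no poles other than these points, and it behaves as $\|f\|_0^2/(2s)$ at infinity. Summing its residues gives
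\[
\|f\|_0^2=\sum_{k=1}^n\frac{g(\ii\omega_k)+g(-\ii\omega_k)}{2\phi'(\omega_k)}=\sum_{k=1}^n\frac{|f(\ii\omega_k)|^2}{2\phi'(\omega_k)}.
\]
The last sum is $\|f\|_\mu^2$ for the spectrum $\mu$ of $u$.
\end{proof}

\subsection{Higher relative degrees: exact decoupling}
We say that $\mu$ \emph{decouples} the submodels $i\ne j$ if $\bR_{ij}=0$. If all pairs are decoupled, then $\bT=0$ and every $\gamma_{i,j}$ equals one. The descent then converges locally at least quadratically, and the asymptotic covariance is that of the MISO experiment. Let $\phi_i(\omega)$ be the continuous argument of $A_i(\ii\omega)$ with $\phi_i(0)=0$.

\begin{theorem}[Decoupling with one input]
\label{thm:decouple}
Let the relative degrees $r_i\ge1$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item White noise decouples no pair of submodels. If $r_i+r_j\le3$, no admissible input decouples $i$ and $j$.
\item No admissible input decouples all pairs among three submodels of equal relative degree.
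\item Let $K=2$ and $r_1+r_2\ge4$, and suppose that
\begin{equation}
\label{phase}
\phi_1(\omega)-\phi_2(\omega)>(2n_1-1)\pi/4
\end{equation}
for some $\omega>0$. Then any admissible spectrum becomes decoupling after the addition of at most $2n-r_1-r_2+1$ suitable sinusoids.
\end{enumerate}
\end{theorem}
\begin{proof}
For a strictly proper $H$ without imaginary poles, put $\ell(H):=\int\re H(\ii\omega)\dd\mu$. This is unchanged if $H(s)$ is replaced by $H(-s)$. By \eqref{space}, the products $f(s)g(-s)$ with $f\in\mathcal H_i$ and $g\in\mathcal H_j$ span the space $\mathcal P_{ij}$ of all functions
\[
H(s)=\frac{Q(s)}{A_i(s)^2A_j(-s)^2}
\]
with $Q$ a polynomial and $H=O(s^{-r_i-r_j})$. Thus $\bR_{ij}=0$ if and only if $\ell$ vanishes on $\mathcal P_{ij}$.

Let $f_i$ be a multiple of $1/A_i^2$ with $\|f_i\|_0=1$, and let $g_i$ correspond to it by \eqref{split}. Then $\ell(g_i)=\|f_i\|_\mu^2/2>0$ and $g_i(s)+g_i(-s)=O(s^{-4n_i})$. In particular, $g_i(s)=1/s+O(s^{-3})$. We will also use that the first $2n_i$ coefficients in the expansion at infinity of a strictly proper function with denominator $A_i^2$ can be chosen freely.

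(a) If $r_i+r_j\le3$, then $g_i(s)+g_j(-s)$ lies in $\mathcal P_{ij}$, and $\ell$ is positive on it. For white noise and any relative degrees, assume $n_i\ge n_j$. Choose $\tilde g$ with denominator $A_i^2$ such that $\tilde g(s)+g_j(-s)=O(s^{-2n_i-1})$. This sum lies in $\mathcal P_{ij}$. For $\mu_0$ and stable $g$ we have $\ell(g)=\frac12\lim sg(s)$, so $\ell$ takes the value one on the sum.

(b) Let the submodels $1,2,3$ have relative degree $r$. Put $\tilde g_1=g_1$. For $j=2,3$, choose $\tilde g_j$ with denominator $A_j^2$ such that $\tilde g_j-g_1=O(s^{-2r})$, which is possible because $r\le n_j$. Then $\tilde g_i(s)+\tilde g_j(-s)\in\mathcal P_{ij}$ for all three pairs. Decoupling would give $\ell(\tilde g_i)+\ell(\tilde g_j)=0$ for each pair, and hence $\ell(g_1)=0$. This is a contradiction.

(c) The space $\mathcal P_{12}$ has dimension $2n-r_1-r_2+1$. We claim that the functionals $H\mapsto\re H(\ii\omega)$, $\omega>0$, generate its whole dual space as a convex cone. Given the claim, Carath\'eodory's theorem for cones writes $-\ell$ as a positive combination of at most $\dim\mathcal P_{12}$ of them. Adding the corresponding spectral lines to $\mu$ makes $\ell$ vanish on $\mathcal P_{12}$.

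If the claim fails, the cone lies in a closed half-space. Then some nonzero $H\in\mathcal P_{12}$ has $\re H(\ii\omega)\ge0$ for all $\omega>0$. Let its numerator $Q$ have degree $e\le2n-4$ and a zero of order $k\ge0$ at the origin. Away from the zeros of $Q$, the principal argument $\Arg H(\ii\omega)$ lies in $[-\pi/2,\pi/2]$, and
\[
\chi(\omega):=\Arg H(\ii\omega)+2\phi_1(\omega)-2\phi_2(\omega)
\]
is a continuous argument of $Q(\ii\omega)$.

We bound the total variation of $\chi$ on $(0,\infty)$. Each nonzero real zero of $Q$ contributes at most $\pi/2$, and each conjugate pair off the imaginary axis contributes at most $\pi$. Each pair on the imaginary axis contributes at most one jump, of size at most $\pi$. The variation is therefore at most $(e-k)\pi/2$.

Next, $\Arg H(\ii\omega)$ tends to zero as $\omega\to0$ if $k=0$, and it tends to zero as $\omega\to\infty$ if $e$ is even. In the other cases these limits are at most $\pi/2$. Consequently,
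\[
\chi(0^+)\le\frac{k\pi}2,\quad\chi(\infty)\le\frac{(2n-4-e)\pi}2+(n_1-n_2)\pi.
\]
The quantity $2\chi(\omega)-\chi(0^+)-\chi(\infty)$ is bounded by the total variation, so $\chi(\omega)\le(n_1-1)\pi$. It follows that $\phi_1-\phi_2\le(2n_1-1)\pi/4$ away from the zeros of $Q$, and hence everywhere by continuity. This contradicts \eqref{phase}.
\end{proof}

\section{Examples}
\label{sec:examples}
The values below come from closed-form expressions, and no simulation is involved.

\subsection{First-order subsystems}
Consider two first-order subsystems with poles $-a$ and $-b$, and put $\delta=|a-b|/(a+b)$. The functions $\sqrt{2a}/(s+a)$ and $\sqrt{2a}(s-a)/(s+a)^2$ form an orthonormal basis of $\mathcal H_1$. In this basis, \eqref{mult} has the matrix
\[
\begin{bmatrix}U_1(-a)&-2aU_1'(-a)\\0&U_1(-a)\end{bmatrix}
=\frac1{\delta^2}\begin{bmatrix}1&\pm2(1-\delta^2)/\delta\\0&1\end{bmatrix}.
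\]
Its squared norm is $\gamma_{1,1}(\mu_0)$. Lemma \ref{lem:local} and Theorem \ref{thm:kappa} then give the exact optimum
\[
\min_\mu\frac1{1-\rho(\mu)}=\frac{\big(1-\delta^2+\sqrt{1-\delta^2+\delta^4}\big)^2}{\delta^6}.
\]
If the time constants differ by a factor of two, this equals $9(8+\sqrt{73})^2\approx2463$. Whatever the input, the slowest error component then needs more than $5600$ sweeps to shrink by a factor of ten. For white output noise, some combination of the parameters of the first submodel also has more than $2400$ times its MISO variance.

Next, take five first-order subsystems with poles $-1,-4,-9,-16,-25$, as in a truncated diffusion model. Then
\[
\Delta_{-16}^{-1}=\tfrac{17}{15}\cdot\tfrac{20}{12}\cdot\tfrac{25}{7}\cdot\tfrac{41}{9}>30,
\]
and similarly $\Delta_{-9}^{-1}>24$. By \eqref{limit}, $\rho(\mu)>1-10^{-5}$ for every admissible input.

\subsection{Two mechanical modes}
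The test system of \cite{source} has constant numerators and
\[
A_1=0.25s^2+0.25s+1,\quad A_2=0.025s^2+0.01s+1,
\]
so $n_i=r_i=2$. We have $A_1(4\ii)=-3+\ii$ and $A_2(4\ii)=0.6+0.04\ii$, which gives
\[
\phi_1(4)-\phi_2(4)=\pi-\arctan\tfrac13-\arctan\tfrac1{15}>\tfrac{3\pi}4.
\]
By Theorem \ref{thm:decouple}, $\rho(\mu_0)>0$, whereas adding at most five continuous-time sinusoids to any admissible input gives $\rho=0$. With such an input, the one-step bias described in \cite{source} is of second order in the error of the other submodel. If a third mode with a constant numerator is added, no input decouples all three.

\section{Conclusions}
\label{sec:conclusions}
We have studied how far the choice of input can reduce the local, large-sample coupling in the block coordinate descent identification of additive systems. For submodels of relative degree one, white noise gives the best contraction per sweep and the least variance inflation, and its asymptotic rate is optimal up to a factor that depends only on the orders. Slow convergence caused by poorly separated poles must then be addressed by merging blocks or changing the algorithm, since no input removes it. For two well-separated modes with constant numerators, a designed input removes the coupling entirely. The best constant in \eqref{factor}, and the best input for three or more such modes, remain open.

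\begin{thebibliography}{99}
\bibitem{garnier} H. Garnier, M. Gilson, P. C. Young, and E. Huselstein, ``An optimal IV technique for identifying continuous-time transfer function model of multiple input systems,'' \emph{Control Eng. Pract.}, vol. 15, 2007.
\bibitem{parsimonious} R. A. Gonz\'alez, C. R. Rojas, S. Pan, and J. S. Welsh, ``Parsimonious identification of continuous-time systems: A block-coordinate descent approach,'' in \emph{IFAC World Congress}, 2023.
\bibitem{additive} R. A. Gonz\'alez, K. Classens, C. R. Rojas, J. S. Welsh, and T. Oomen, ``Identification of additive continuous-time systems in open and closed loop,'' \emph{Automatica}, vol. 173, 2025.
\bibitem{source} R. A. Gonz\'alez, K. Classens, C. R. Rojas, J. S. Welsh, and T. Oomen, ``Statistical analysis of block coordinate descent algorithms for linear continuous-time system identification,'' \emph{IEEE Control Syst. Lett.}, 2024, arXiv:2404.09071.
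\bibitem{goodwin} G. C. Goodwin and R. L. Payne, \emph{Dynamic System Identification: Experiment Design and Data Analysis}. Academic Press, 1977.
\bibitem{eckhard} D. Eckhard, A. S. Bazanella, C. R. Rojas, and H. Hjalmarsson, ``Input design as a tool to improve the convergence of PEM,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{gevers} M. Gevers, L. Mi\v{s}kovi\'c, D. Bonvin, and A. Karimi, ``Identification of multi-input systems: Variance analysis and input design issues,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{shin} S. Shin, A. Anilkumar, R. Gao, and J. P. Hanna, ``Informationally decoupled trajectory design for sim-to-real system identification,'' arXiv:2610.10905, 2026.
\bibitem{buja} A. Buja, T. Hastie, and R. Tibshirani, ``Linear smoothers and additive models,'' \emph{Ann. Statist.}, vol. 17, 1989.
\bibitem{xu} J. Xu and L. Zikatanov, ``The method of alternating projections and the method of subspace corrections in Hilbert space,'' \emph{J. Amer. Math. Soc.}, vol. 15, 2002.
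\bibitem{decock} K. De Cock and B. De Moor, ``Subspace angles between ARMA models,'' \emph{Syst. Control Lett.}, vol. 46, 2002.
\bibitem{humpherys} J. Humpherys, ``The De Cock--De Moor conjecture: Proof, normal form, and indefinite angles,'' arXiv:2608.29479, 2026.
\bibitem{hnp} S. V. Hru\v{s}\v{c}\"ev, N. K. Nikol'skii, and B. S. Pavlov, ``Unconditional bases of exponentials and of reproducing kernels,'' in \emph{Lecture Notes in Math.}, vol. 864. Springer, 1981.
\bibitem{fricain} E. Fricain, ``Bases of reproducing kernels in de Branges spaces,'' \emph{J. Funct. Anal.}, vol. 226, pp. 373--405, 2005.
\bibitem{ortega} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{ljung} L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{georgiou1} T. T. Georgiou, ``Spectral estimation via selective harmonic amplification,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
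\bibitem{georgiou2} T. T. Georgiou, ``The structure of state covariances and its relation to the power spectrum of the input,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{horn1} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge Univ. Press, 2013.
\bibitem{horn2} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\bibitem{garcia} S. R. Garcia and M. Putinar, ``Complex symmetric operators and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 358, 2006.
\bibitem{sarason} D. Sarason, ``Algebraic properties of truncated Toeplitz operators,'' \emph{Oper. Matrices}, vol. 1, 2007.
\bibitem{clark} D. N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol. 25, 1972.
\end{thebibliography}
\end{document}
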